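# How Many Targets Can a Thinned Spectrum Identify? The Exact Spark of Random Sparse Step-Frequency Radar

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random sparse step-frequency radar transmits $N$ pulses on carriers drawn from a set of $L$ available frequencies. Its known guarantee, unique recovery of $N/2$ targets, is proved for continuously distributed carriers, whereas the waveform uses integer multiples of a frequency step. We determine the limit for integer carriers on a square range-Doppler grid of prime side $P$. For independent draws $d_n$ from an arbitrary carrier set, the spark of the measurement matrix equals, with overwhelming probability, one plus the least number of distinct residues $d_n+sn \bmod P$ over all slopes $s$. This is $(1-e^{-N/L}+o(1))L$. When the spectrum is thinned, the spark is exactly one more than the number of distinct carriers transmitted. At full band with $N=L=P$, both independent and permutation codes identify $0.316N$ targets asymptotically. Every null vector of nearly minimal support lies on a single range-Doppler line.

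## I. Introduction

A step-frequency radar synthesizes a wide bandwidth from narrowband pulses. If the carriers increase linearly, targets along a line in the range-Doppler plane return the same echo. Random stepped frequency (RSF) waveforms shuffle the carriers to remove this coupling. The random sparse step-frequency radar (RaSSteR) of Mishra, Mulleti and Eldar [1] also leaves part of the band vacant, allows carriers to be reused, and chooses the grid size independently of the numbers of pulses and carriers.

The noiseless limit of such a radar is set by the *spark* of its measurement matrix $\mathbf A$, the least number of linearly dependent columns. All scenes with at most $K$ targets have distinct echoes if and only if $2K<\mathrm{Spark}(\mathbf A)$. By [1, Theorem 1], the spark is $N+1$ almost surely, however much of the band is vacated. That theorem draws the carriers from real intervals, so even a thinned spectrum offers infinitely many of them. In this paper, we ask what thinning and reuse cost when the carriers are integers, as they are in the signal model of [1].

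### A. Prior Art on Identifiability

Huang *et al.* [2] proved full spark for continuous codes and observed numerically that discrete codes can lose it. For discrete codes on the full band, they guarantee on the order of $\sqrt{N/\log(LN)}$ targets through coherence. Wang *et al.* [3] reach the order $N/\log(LN)$, but for random block-sparse scenes rather than all scenes.

With integer carriers, $\mathbf A$ consists of rows of a two-dimensional Fourier matrix. In one dimension and prime order, every choice of rows has full spark by Chebotarëv's theorem [4], [5]; see [6] for other orders. This fails in two dimensions. The uncertainty inequalities available there [7], [8] allow a sparse vector to have $P$ or more Fourier zeros, so they do not decide whether it vanishes on $N\le P$ given rows. For uniformly random rows, restricted isometry bounds such as [9] give the spark up to logarithmic factors. Coupon-collector obstructions to restricted isometry appear in [10], [11], and our upper bound is of the same kind. We know of no earlier matching lower bound.

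### B. Our Contributions

**1) Exact spark.** For independent carriers from any set, we give a formula for the spark with no error term (Theorem 9). It also holds for the permutation codes of full-band RSF. The grid may be finer than any power of $L$.

**2) Geometry of ambiguities.** Up to a size exceeding that spark by a constant factor, every null vector lies on one line (Theorem 8). Thus range-Doppler coupling remains the first ambiguity after randomization.

**3) Cost of thinning and reuse.** On a thinned spectrum with reuse, the number of identifiable targets is half the number of distinct carriers transmitted, rounded down. Avoiding reuse gains a constant factor there (Theorem 10), but gains nothing to first order at full band.

Section II states the model. Section III replaces the $e^{\Theta(L\log P)}$ possible supports by $e^{o(L)}$ polynomial spaces over a finite field. Section IV analyzes these spaces and derives the guarantees, and Section V concludes.

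We write $\mathbb F=\mathbb Z/P\mathbb Z$, and $\mathbf A_{\mathcal S}$ for the submatrix with columns in $\mathcal S$. The number of nonzero entries of $\mathbf x$ is $\|\mathbf x\|_0$. Logarithms are natural.

## II. Problem Formulation

Let $\mathcal I$ be the set of $L$ available carrier indices, and let $d_n\in\mathcal I$ be the carrier of pulse $n=0,\dots,N-1$. In the model of [1], with $P$ range cells and $P$ Doppler cells, a scene $\mathbf x\in\mathbb C^{P^2}$ produces the echo $\mathbf{Ax}$, where

$$\mathbf A[n,(p,q)]=\omega^{pd_n+qn},\qquad \omega=e^{-\mathrm j2\pi/P},\quad 0\le p,q<P.$$

A *ghost* is a nonzero $\mathbf x$ with $\mathbf{Ax}=\mathbf 0$.

### A. Operating Conditions

Fix $\alpha\in(0,1/2]$. We assume the following throughout.

- **C1** "Prime grid": $P$ is prime, $N\le P$, and $\mathcal I\subseteq\{0,\dots,P-1\}$ is otherwise arbitrary.
- **C2** "Enough pulses": $N\ge\alpha L$.
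- **C3** "Subexponential refinement": $\log P\le L^{1/3}$.
- **C4** "Random carriers": the $d_n$ are drawn uniformly from $\mathcal I$, either independently (*with reuse*) or without replacement (*without reuse*, which requires $N\le L$).

An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cL}$ for all $L\ge L_0$. Here $c>0$ and $L_0$ depend only on $\alpha$ and on the fixed parameters $\eta,\epsilon$ below. All error terms are uniform in the same sense, and $L$ is always taken large. Define

$$\kappa=1-e^{-N/L},\qquad \tau=\tfrac14(\alpha-1+e^{-\alpha}).$$

Then $\kappa\ge3\alpha/4$, $0<\tau\le1/32$, and $N\ge(\kappa+4\tau)L$. Since $\kappa L$ increases with both $N$ and $L$, we also have $\kappa L\le(1-1/e)P$.

### B. Ghosts on Range-Doppler Lines

A *line of slope* $s\in\mathbb F$ is a set $\{(p,q)\in\mathbb F^2:q=sp+t\}$. Let

$$V_s=\big|\{d_n+sn \bmod P:\ 0\le n<N\}\big|.$$

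In particular, $V_0$ counts the distinct carriers transmitted. With reuse,

$$\mathbb E V_0=L\big(1-(1-1/L)^N\big)\le\kappa L+1. \tag{1}$$

**Lemma 1.** *The columns on a line of slope $s$ have rank at most $V_s$. Hence every integer code with $N\ge2$ satisfies* $\mathrm{Spark}(\mathbf A)\le1+\min_sV_s\le N$.

*Proof.* On the line, the entries are $\omega^{tn}\omega^{p(d_n+sn)}$, so rows with the same residue $d_n+sn$ are proportional. The slope $s=d_0-d_1$ has $V_s\le N-1$, and every line has $P\ge N$ points. ∎

The rest of the paper shows that there are no sparser ghosts.

## III. Reduction to Polynomial Spaces

Call $(n,\xi)\in\{0,\dots,N-1\}\times\mathcal I$ a *cell*, and let $\Gamma=\{(n,d_n)\}$ be the set of transmitted cells. We evaluate polynomials in $\mathbb F[u,v]$ at cells, with $u$ the pulse and $v$ the carrier. For a polynomial space $\Pi$ and a set of cells $\mathcal G$, let $\Pi[\mathcal G]$ be the subspace vanishing on $\mathcal G$. Put $\ell_s=v+su$.

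### A. Admissible Spaces

A subspace $\Pi\subset\mathbb F[u,v]$ is *admissible* if it is spanned by homogeneous polynomials of degree less than $P$ and is closed under $\partial_u$ and $\partial_v$. Its component of degree $j$ is $\Pi_j$.

Order monomials by the exponent of $v$, breaking ties by that of $u$. The reduced echelon basis of $\Pi$ is homogeneous; let $\Lambda$ be its set of leading monomials. Differentiation shows that $\Lambda$ contains every divisor of each of its members. Thus

$$\Lambda=\{u^av^b:\ a<m_b\},\qquad m_0\ge m_1\ge\cdots,\qquad \textstyle\sum_b m_b=\dim\Pi .$$

In particular, all degrees in $\Pi$ are less than $\dim\Pi$.

**Lemma 2.** *Let $\Pi$ be admissible, with dimension $k$ and top degree $D$. Put $H=k-D-1$.*

*(a) We have $m_b\le k/(b+1)$ and $\dim\Pi_j\le\sqrt{2k}$ for all $b,j$.*

*(b) If $D\ge H+2$, there is a linear form $\ell$ such that $\ell^j\in\Pi$ for $j\le D$, and $\Pi_j=\mathbb F\ell^j$ for $H<j\le D$.*

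*Proof.* (a) The first bound follows from monotonicity. If $\Lambda$ has $h$ monomials of one degree, their $u$-exponents are distinct, as are their $v$-exponents. Hence $k\ge1+2+\dots+h$.

(b) Every $\Pi_j$ with $j\le D$ is nonzero. Two distinct monomials of degree $j\ge2$ have between them at least two divisors of degree $j-1$. So $\dim\Pi_j\ge2$ implies the same in degrees $1,\dots,j$, which forces $j\le H$. In particular, $\Pi_D$ and $\Pi_{D-1}$ are one-dimensional. A generator of $\Pi_D$ is therefore annihilated by a nonzero directional derivative. As $D<P$, it is a multiple of some $\ell^D$, and differentiation gives the lower powers. ∎

### B. From Scenes to Polynomials

The space constructed next is the least interpolation space of de Boor and Ron [12], taken over $\mathbb F$. We link it to $\mathbf A$ by reduction modulo $\omega-1$, as in proofs of Chebotarëv's theorem [5].

**Lemma 3.** *For each set $\mathcal S$ of $k<P$ grid points there is an admissible space $\Pi^{\mathcal S}$ of dimension $k$ such that:*

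*(a) $\dim\ker\mathbf A_{\mathcal S}\le\dim\Pi^{\mathcal S}[\Gamma]$.*

*(b) If the top component of $\Pi^{\mathcal S}$ is $\mathbb F\ell_s^D$ with $D\ge1$, then at least $D+1$ points of $\mathcal S$ lie on a line of slope $s$.*

*Proof.* Let $\mathcal C_j$ consist of the $\mathbf c\in\mathbb F^{\mathcal S}$ with $\sum c_{p,q}\,g(p,q)=0$ for all polynomials $g$ of degree less than $j$. A nonzero member of $\mathcal C_j$ has at least $j+1$ nonzero entries, because a product of at most $j-1$ affine forms isolates one point among at most $j$. Thus $\mathcal C_0=\mathbb F^{\mathcal S}$ and $\mathcal C_k=0$. Define

$$M_j(\mathbf c)=\sum_{(p,q)\in\mathcal S}c_{p,q}(qu+pv)^j,\qquad \Pi^{\mathcal S}=\bigoplus_{j<k}M_j(\mathcal C_j).$$

The binomial coefficients involved are nonzero in $\mathbb F$, so the kernel of $M_j$ on $\mathcal C_j$ is $\mathcal C_{j+1}$. Hence $\dim\Pi^{\mathcal S}=k$. For $\mathbf c\in\mathcal C_j$, the entrywise products $q\mathbf c$ and $p\mathbf c$ lie in $\mathcal C_{j-1}$, and

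$$\partial_uM_j(\mathbf c)=jM_{j-1}(q\mathbf c),\qquad \partial_vM_j(\mathbf c)=jM_{j-1}(p\mathbf c). \tag{2}$$

So $\Pi^{\mathcal S}$ is admissible.

(a) Put $\lambda=\omega-1$. Recall that $\mathbb Z[\omega]/(\lambda)=\mathbb F$ and that $P$ is a unit multiple of $\lambda^{P-1}$. Lift $\mathbf c\in\mathcal C_j$, $j<k$, to an integer vector. Then

$$(\mathbf A_{\mathcal S}\mathbf c)_n=\sum_{i\ge0}\lambda^i\sum_{(p,q)\in\mathcal S}c_{p,q}\binom{qn+pd_n}{i}.$$

Modulo $P$, the inner sum is zero for $i<j$ and equals $M_j(\mathbf c)(n,d_n)/j!$ for $i=j$. Since $j\le P-2$, the vector $j!\,\lambda^{-j}\mathbf A_{\mathcal S}\mathbf c$ has entries in $\mathbb Z[\omega]$ and reduces modulo $\lambda$ to the values of $M_j(\mathbf c)$ on $\Gamma$.

Doing this for a homogeneous basis gives a matrix whose columns lie in the range of $\mathbf A_{\mathcal S}$ and whose reduction has rank $k-\dim\Pi^{\mathcal S}[\Gamma]$. A minor that is nonzero modulo $\lambda$ is nonzero, which proves (a).

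(b) Here $\mathcal C_{D+1}=0$, and $\mathcal C_D$ is spanned by one vector $\mathbf c$. The operator $\partial_u-s\partial_v$ annihilates $\ell_s^D$, so (2) gives $(q-sp)\mathbf c\in\mathcal C_D$. Thus $q-sp$ is constant on the support of $\mathbf c$, which has at least $D+1$ points. ∎

### C. Covering by Few Spaces

**Lemma 4.** *Let $0<\zeta\le1$ and $2\le k<P$. There is a family of $\exp\big(O(\zeta^{-1}\sqrt k\,\log k\,\log P)\big)$ admissible spaces, each of dimension at most $(1+\zeta)k$, such that every admissible space of dimension at most $k$ lies in one of them.*

*Proof.* The set $\mathcal B=\{0\}\cup\{\min(k,\lfloor(1+\zeta)^t\rfloor):t=0,1,\dots\}$ has $O(\zeta^{-1}\log k)$ elements. It meets $[r,(1+\zeta)r]$ for every integer $0\le r\le k$.

Let $\Pi$ be admissible with $\dim\Pi\le k$. For $b\in\mathcal B$ put $\mu_b=u^{m_b}v^b\notin\Lambda$. Expanding in the reduced echelon basis, the coefficient of $\mu_b$ in $f\in\Pi$ is a fixed linear combination of its coefficients at the monomials $\nu\in\Lambda$ with $\nu>\mu_b$ and $\deg\nu=\deg\mu_b$. Write $\partial^\nu=\partial_u^a\partial_v^{b'}$ for $\nu=u^av^{b'}$. All exponents are below $P$, so there is a homogeneous operator

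$$F_b=\partial^{\mu_b}+\sum_\nu c_\nu\partial^\nu,$$

summed over those $\nu$, with $(F_bf)(0)=0$ for all $f\in\Pi$. Applying this to the derivatives of $f$ gives $F_bf=0$.

Let $\Pi^*$ consist of the polynomials of degree less than $k$ annihilated by every $F_b$, $b\in\mathcal B$. It is admissible and contains $\Pi$. No $f\in\Pi^*$ has leading monomial $\mu_b\mu'$, since $F_bf$ would then have a nonzero coefficient at $\mu'$.

Given $a\ge0$, let $r_a=|\{b:m_b>a\}|$ and choose $b\in\mathcal B\cap[r_a,(1+\zeta)r_a]$. Then $m_b\le a$, so $\mu_b$ divides $u^av^{b'}$ for all $b'\ge b$. At most $(1+\zeta)r_a$ leading monomials of $\Pi^*$ therefore have $u$-exponent $a$. Summing over $a$ gives $\dim\Pi^*\le(1+\zeta)k$.

Finally, $\Pi^*$ is determined by $|\mathcal B|$ operators. By Lemma 2(a), each has at most $1+\sqrt{2k}$ terms, with at most $P^3$ choices per term. ∎

## IV. Performance Analyses

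### A. Revealing the Pulses

Reveal the cells of $\Gamma$ in uniformly random order, and let $\mathcal G_i$ be the sequence of the first $i$. Given $\mathcal G_i$ with $1\le i<N$, draw a *test cell* $z=(n,\xi)$, with $n$ uniform among the unrevealed pulses and $\xi$ independently uniform on all of $\mathcal I$.

Form $\mathcal G_i^z$ by deleting one cell from $\mathcal G_i$. Without reuse, delete the cell with carrier $\xi$ if there is one. In every other case, delete the last cell. Then

$$(\mathcal G_i^z,z)\ \text{ has the same law as }\ \mathcal G_i. \tag{3}$$

With reuse this is immediate. Without reuse, both sequences have distinct pulses and distinct carriers. Both laws are invariant under permutations of the pulses and of the carriers, which act transitively on such sequences.

Let $\rho$ map sets of cells to $\{0,\dots,m\}$ and be nonincreasing under inclusion. Call $z$ *useful* if $\rho(\mathcal G_i^z\cup\{z\})<\rho(\mathcal G_i^z)$.

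**Lemma 5.** *Let $0\le i_0<i_1<N$ and $\theta>0$, and let $\beta_1,\dots,\beta_m\in(\theta,1]$ satisfy $\beta_{j+1}\le\beta_j+\theta$. Suppose that for each $i_0<i\le i_1$, outside a set of values of $\mathcal G_i$ of probability at most $\varepsilon_0$,*

$$\rho(\mathcal G_i)=j\ge1\ \Longrightarrow\ \mathbb P(z\text{ is useful}\mid\mathcal G_i)\ge\beta_j .$$

*Then*

$$\mathbb P(\rho(\Gamma)>0)\le\frac{(1+\theta)^{-(i_1-i_0)}+\varepsilon_0}{\theta\prod_{j=1}^m(1-\theta/\beta_j)}. \tag{4}$$

*Proof.* Put $\Psi(j)=\prod_{l=1}^j(1-\theta/\beta_l)^{-1}$. The increments $\Psi(j)-\Psi(j-1)=\theta\Psi(j)/\beta_j$ are nondecreasing, since consecutive ones have ratio $\beta_j/(\beta_{j+1}-\theta)\ge1$. Let $y_i=\mathbb E\Psi(\rho(\mathcal G_i))-1$. By (3),

$$y_{i-1}-y_i=\mathbb E\big[\Psi(\rho(\mathcal G_i^z))-\Psi(\rho(\mathcal G_i^z\cup\{z\}))\big].$$

The bracket is nonnegative. If $\rho(\mathcal G_i)=j\ge1$ and $z$ is useful, it is at least $\theta\Psi(j)/\beta_j$, because $\rho(\mathcal G_i^z)\ge j$. Hence $y_{i-1}-y_i\ge\theta\,(y_i-\varepsilon_0\Psi(m))$. Iterating gives

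$$y_{i_1}\le\Psi(m)\big[(1+\theta)^{-(i_1-i_0)}+\varepsilon_0\big].$$

Markov's inequality, with $\Psi(1)-1\ge\theta$ and $\rho(\Gamma)\le\rho(\mathcal G_{i_1})$, yields (4). ∎

We also need a bounded differences inequality. Suppose that a function $\phi$ changes by at most $\Delta$ when up to three cells of $\mathcal G_i$ are altered, where $i\le N$. Then

$$\mathbb P\big(|\phi(\mathcal G_i)-\mathbb E\phi(\mathcal G_i)|\ge t\big)\le2e^{-t^2/(2i\Delta^2)}. \tag{5}$$

Indeed, the continuations of two possible next cells are matched by transposing their pulses and, without reuse, their carriers. This alters at most three cells, so Azuma's inequality [13] applies to the Doob martingale.

### B. A Fixed Polynomial Space

Fix $\eta\in(0,\alpha/8]$, sufficiently small in terms of $\alpha$, and put

$$\chi=\kappa-\eta,\qquad\delta=\eta^2/4 .$$

**Lemma 6.** *Let $\Pi$ be admissible with $\dim\Pi\le(\kappa+\delta)L$. If every member has $v$-degree at most $\chi L$, then $\Pi[\Gamma]=0$ w.o.p.*

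*Proof.* We first enlarge $\Pi$ slightly. Let $h=\lceil L^{1/3}\rceil$, and let $\mathcal M$ be the span of the $u^av^b$ with $b<h$ and $a<m_b+h$. A homogeneous member of $\Pi$ with leading monomial $u^av^b$, $b<h$, has only terms $u^{a+b-b'}v^{b'}$ with $b'\le b$, so it lies in $\mathcal M$. Consequently $\tilde\Pi=\Pi+\mathcal M$ has dimension $m=\dim\Pi+h^2$. Its members of $v$-degree less than $h$ form $\mathcal M$, and all others have leading monomials in $\Lambda$.

Take $\rho(\mathcal G)=\dim\tilde\Pi[\mathcal G]$. Suppose $\rho(\mathcal G_i)=j\ge1$, and choose a nonzero $f\in\tilde\Pi[\mathcal G_i]$ with the smallest leading monomial. Every $v$-degree up to the largest occurs in $\tilde\Pi$, and $\tilde\Pi[\mathcal G_i]$ has codimension $m-j$. Therefore

$$\deg_vf\le\min(m-j,\ \chi L).$$

We count the unrevealed pulses $n$ for which $f(n,v)$ is the zero polynomial. If $f\in\mathcal M$, there are none, since $f/(u-n)$ would be a smaller member of $\tilde\Pi[\mathcal G_i]$. Otherwise each is a root of the leading coefficient of $f$ in $v$, which has degree at most $2L/h$ by Lemma 2(a).

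The test cell is useful whenever $f(z)\ne0$. As long as $N-i\ge\eta^2L/8$, we may thus take

$$\beta_j=1-\min\Big(\frac{m-j}{L},\chi\Big)-16\eta^{-2}L^{-1/3}\ \ge\ \frac\eta2 .$$

Comparison with an integral gives

$$T:=\sum_{j=1}^m\frac1{\beta_j}\le L\Big(-\log(1-\chi)+\frac{\eta+\delta}{1-\chi}\Big)+o(L).$$

On the other hand,

$$\frac NL=-\log(1-\chi-\eta)\ge-\log(1-\chi)+\frac{\eta+\eta^2/2}{1-\chi}.$$

Hence $N-T\ge\eta^2L/4-o(L)$. We may apply Lemma 5 with $i_0=0$, $i_1=\lceil T+\eta^2L/16\rceil$, $\varepsilon_0=0$ and any constant $\theta\le\eta/4$. The logarithm of the bound (4) is at most

$$\log(1/\theta)-\theta\eta^2L/16+O(\theta^2L/\eta^2).$$

Taking $\theta$ to be a small multiple of $\eta^4$ completes the proof. ∎

The remaining spaces consist mostly of the powers of one linear form.

**Lemma 7.** *Let $\Pi$ be admissible with $\dim\Pi\le(\kappa+\delta)L$. There is a slope $s$ such that, w.o.p., every member of $\Pi[\Gamma]$ is a polynomial in $\ell_s$.*

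*Proof.* By Lemma 6, we may assume that some member has $v$-degree above $\chi L$. Then $D>\chi L$ and $H\le2\eta L$, so Lemma 2(b) applies. Its form $\ell$ is not a multiple of $u$, since all $v$-degrees would then be at most $H$. We may therefore take $\ell=\ell_s$.

Let $\mathcal R\subseteq\Pi$ be the span of $1,\ell,\dots,\ell^D$. Each member of $\Pi$ is a member of $\mathcal R$ plus a polynomial of degree at most $H$. Put

$$\rho(\mathcal G)=\dim\Pi[\mathcal G]-\dim\mathcal R[\mathcal G].$$

This is the dimension of the image of $\Pi[\mathcal G]$ in $\Pi/\mathcal R$, so it is nonincreasing and at most $H$. We must show that $\rho(\Gamma)=0$ w.o.p.

Set $i_0=\lceil(\kappa+2\tau)L\rceil$ and $i_1=\lfloor(\kappa+3\tau)L\rfloor$. For $i_0\le i\le i_1$, we have $i\le1.1L$ and $N-i\ge\tau L$. Call a level set of $\ell$ a *fiber*; it has at most one cell per pulse. Let $W_i$ be the number of fibers met by $\mathcal G_i$, and let $Y_i$ be the conditional probability that $z$ lies in one of them.

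Altering three cells changes $W_i$ by at most $3$ and $Y_i$ by at most $6/(\tau L)$. By (5), outside an event of probability $\varepsilon_0=e^{-c_0L}$,

$$W_i\ge\mathbb EW_i-\tau L/2,\qquad Y_i\ge\mathbb EY_i-\tau/4, \tag{6}$$

where $c_0>0$ depends on $\alpha$ but not on $\eta$. Assume (6) and $\rho(\mathcal G_i)\ge1$, and pick $f\in\Pi[\mathcal G_i]\setminus\mathcal R$. We claim that $z$ is useful with probability at least $\tau/8$.

*Case 1: $\mathbb EW_{i_0}\ge(\kappa+\tau)L$.* Then $W_i\ge(\kappa+\tau/2)L\ge D+2$, so $\mathcal R[\mathcal G_i^z]=0$. Thus $z$ is useful whenever $f(z)\ne0$.

If $\deg f\le H$, then $f(z)=0$ with probability at most $H/L+H/(N-i)\le1/2$. Otherwise the top form of $f$ is a nonzero multiple of a power of $\ell$, and there are two possibilities.

- If $N\le4L$, we use that no $f(n,\cdot)$ is the zero polynomial. The probability of a zero is at most $D/L\le1-e^{-4}+\delta\le1-e^{-4}/2$.
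- If $N>4L$, the carriers are drawn with reuse, and (1) shows that $s\ne0$. Then no $f(\cdot,\xi)$ is the zero polynomial, and the probability is at most $D/(N-i)\le1/2$.

The claim follows because $e^{-4}/2>\tau/8$.

*Case 2: $\mathbb EW_{i_0}<(\kappa+\tau)L$.* On average, at least $\tau L$ of the first $i_0$ cells fall in a fiber met earlier. By exchangeability, the probability that the $i$-th cell does so is nondecreasing in $i$, so it is at least $\tau/2$ for $i\ge i_0$. By (3), $\mathbb EY_i\ge\tau/2$, and hence $Y_i\ge\tau/4$.

Write $f=\sum_{a=0}^Hu^ag_a(\ell)$. The polynomials $g_1,\dots,g_H$ have degree at most $H$ and are not all zero. Discard the at most $H$ fibers on which they all vanish, and also the fiber of the last cell of $\mathcal G_i$. On each remaining fiber, $f$ has at most $H$ zeros. Thus, with probability at least

$$\frac\tau4-\frac{H+1}{L}-\frac{Hi}{(N-i)L}\ \ge\ \frac\tau8,$$

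the test cell lies in a retained fiber met by $\mathcal G_i$ and has $f(z)\ne0$.

For such $z$, the deleted cell lies in a different fiber. If it is the last cell, this holds by construction. Otherwise there is no reuse, and the deleted cell has carrier $\xi$ and a pulse other than $n$. Its fiber then differs because $s\ne0$: without reuse, $s=0$ gives $W_{i_0}=i_0$, which is Case 1.

So $\mathcal G_i^z$ still meets the fiber of $z$. Adding $z$ leaves $\mathcal R[\mathcal G_i^z]$ unchanged and removes $f$ from $\Pi[\mathcal G_i^z]$. This proves the claim.

Lemma 5, with $m=H$, $\beta_j=\tau/8$ and $\theta=\tau/16$, now gives

$$\mathbb P(\rho(\Gamma)>0)\le\frac{16}{\tau}\,2^{2\eta L}\Big[(1+\tau/16)^{2-\tau L}+e^{-c_0L}\Big].$$

This is exponentially small when $\eta$ is small in terms of $\alpha$. ∎

### C. Sparse Ghosts

**Theorem 8.** *Assume C1–C4, with or without reuse, and fix $\eta>0$ sufficiently small in terms of $\alpha$. The following hold w.o.p.*

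*(a) $V_s>(\kappa-\eta)L$ for every slope $s$.*

*(b) Every ghost with $\|\mathbf x\|_0\le(\kappa+\eta^2/8)L$ is supported on a line of some slope $s$ and satisfies $\|\mathbf x\|_0\ge V_s+1$.*

*Proof.* (a) If $V_s\le\chi L$, a nonzero polynomial in $\ell_s$ of degree at most $\chi L$ vanishes on $\Gamma$. Apply Lemma 6 to the space of polynomials in $\ell_s$ of degree at most $\chi L$, and take a union bound over the $P=e^{o(L)}$ slopes.

(b) Apply Lemma 4 with $k=\lfloor(\kappa+\delta/2)L\rfloor<P$ and $\zeta=\delta/4$. By C3, the family has $\exp(O(L^{5/6}\log L))$ members, each of dimension at most $(\kappa+\delta)L$. So, w.o.p., the conclusion of Lemma 7 holds for all of them. Assume this and (a).

Let $\mathbf x$ be a ghost with support $\mathcal S$, where $|\mathcal S|\le k$. By Lemma 3(a), $\Pi^{\mathcal S}[\Gamma]\ne0$. Since $\Pi^{\mathcal S}$ lies in a member of the family, each nonzero element of $\Pi^{\mathcal S}[\Gamma]$ is a polynomial in some $\ell_s$, necessarily of degree at least $V_s>\chi L$.

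Hence $\Pi^{\mathcal S}$ has $D>\chi L$ and $H\le2\eta L$. By Lemma 2(b), the slope $s$ is the same for all these elements, the top component is $\mathbb F\ell_s^D$, and

$$1\le\dim\Pi^{\mathcal S}[\Gamma]=D+1-V_s .$$

Lemma 3(b) supplies a set $\mathcal S'\subseteq\mathcal S$ of at least $D+1\ge V_s+1$ points on a line of slope $s$. By Lemmas 1 and 3(a),

$$\dim\ker\mathbf A_{\mathcal S'}\ge D+1-V_s\ge\dim\ker\mathbf A_{\mathcal S}.$$

Every null vector supported in $\mathcal S$ is therefore supported in $\mathcal S'$, and so $\mathcal S=\mathcal S'$. ∎

Theorem 8 implies that two scenes with the same echo, and at most $(\kappa+\eta^2/8)L$ targets between them, agree everywhere off a single line.

### D. Spark

For $s\ne0$, let $r_s(w)$ be the number of cells with $\ell_s=w$. These cells have distinct pulses and distinct carriers, so $r_s(w)\le\min(N,L)$. Also $\sum_wr_s(w)=NL$.

With reuse, $\Gamma$ misses a fiber of $r$ cells with probability $(1-1/L)^r$. Without reuse, inclusion–exclusion gives the probability

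$$\sum_{j=0}^r\frac{(-1)^j}{j!}\prod_{a<j}\frac{r-a}{L-a}.$$

The product, read as zero for $j>r$, differs from $(r/L)^j$ by at most $j^2r/L^2$. Both probabilities are therefore $e^{-r/L}+O(r/L^2)$. With $\psi(r)=1-e^{-r/L}$, we obtain

$$\mathbb EV_s=\sum_{w\in\mathbb F}\psi(r_s(w))+O(N/L),\qquad s\neq0. \tag{7}$$

**Theorem 9.** *Assume C1–C4 and fix $\epsilon>0$. Let the carriers be drawn with reuse from any set $\mathcal I$, or without reuse from the full band $L=P$. Then, w.o.p.,*

$$\mathrm{Spark}(\mathbf A)=1+\min_{s\in\mathbb F}V_s\qquad\text{and}\qquad\big|\mathrm{Spark}(\mathbf A)-L(1-e^{-N/L})\big|\le\epsilon L .$$

*Proof.* Take $\eta\le\epsilon$. We first find a slope with $V_s\le(\kappa+\delta/4)L$ w.o.p.

With reuse, take $s=0$. If $\kappa+\delta/4\ge1$, the bound is trivial. Otherwise $N\le L\log(4/\delta)$, and the bound follows from (1) and (5).

Without reuse and with $L=P$, take $s=1$. Then $r_1(w)=N$ for all $w$, so (7) gives $\mathbb EV_1=\kappa L+O(1)$, and (5) applies.

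By Lemma 1, a sparsest ghost has at most $1+\min_sV_s\le(\kappa+\delta/2)L$ nonzero entries. By Theorem 8(b), it has at least $1+\min_sV_s$. Theorem 8(a) completes the estimate. ∎

Theorem 9 shows that the largest $K$ for which all $K$-target scenes are identifiable is $\lfloor\min_sV_s/2\rfloor$. This number is computed from the code in $O(NP)$ operations. For $N=L=P$ it is $\big(\tfrac12(1-1/e)+o(1)\big)N\approx0.316N$, for independent codes and for random permutations alike.

Primality cannot simply be dropped, by the coupon-collector argument of [10]. Let $N=L=P$ be a power of two, draw with reuse, and take a divisor $h$ of $P$ between $2N/\log N$ and $4N/\log N$. With probability tending to one, the $d_n$ miss a residue class modulo $h$. The $h$ columns $(aP/h,0)$, $0\le a<h$, are then dependent.

### E. Thinning and Frequency Reuse

**Theorem 10.** *Assume C1–C4 and $L\le(1-\alpha)P$. There is $c>0$, depending only on $\alpha$, such that the following hold w.o.p.*

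*(a) With reuse,* $\mathrm{Spark}(\mathbf A)=1+|\{d_0,\dots,d_{N-1}\}|$.

*(b) Without reuse,* $\mathrm{Spark}(\mathbf A)\ge(1-e^{-N/L}+c)L$.

*Proof.* We show that $V_s\ge(\kappa+c_1)L$ for all $s\ne0$ w.o.p., where $c_1=c_1(\alpha)>0$. Write $r=r_s$.

If $N>2L$, keep only the first $2L$ pulses. Since $\psi(r)\ge(1-1/e)r/L$ for $r\le L$, (7) shows that these pulses meet more than $1.2L$ fibers on average.

If $N\le2L$, then $\psi''\le-e^{-2}/L^2$ on $[0,N]$, and so

$$\sum_w\psi(r(w))-\kappa L=\sum_w\Big[\psi(r(w))-\frac{r(w)}N\psi(N)\Big]\ge\frac{e^{-2}}{2L^2}\sum_wr(w)\big(N-r(w)\big).$$

When $\max r\le(1-\alpha/2)N$, the last sum is at least $\alpha N^2L/2$. Otherwise, note that $|r(w+s)-r(w)|\le1$, that $s$ generates $\mathbb F$ additively, and that the mean of $r$ is $NL/P\le(1-\alpha)N$. Hence $r$ takes every integer value between $(1-\alpha)N$ and $(1-\alpha/2)N$, and the sum is at least $(\alpha N/2-1)\alpha N^2/4$.

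In all cases, the first $\min(N,2L)$ pulses meet at least $(\kappa+2c_1)L$ fibers on average. Inequality (5) and a union bound over $s$ give the assertion.

With reuse, the proof of Theorem 9 gives $V_0\le(\kappa+\delta/4)L$ w.o.p. Choosing $\delta<c_1$ places the minimum at $s=0$, which proves (a). Without reuse, $V_0=N\ge(\kappa+4\tau)L$. Theorem 8(b) then gives (b) with $c=\min(c_1,4\tau,\eta^2/8)$. ∎

For example, suppose that $40\%$ of $M$ carriers are available and that $N=M$ pulses are sent with reuse. Asymptotically, the radar identifies $0.2(1-e^{-2.5})N\approx0.18N$ targets, against $0.5N$ for continuous carriers. This figure does not depend on where the vacant bands lie or on which prime grid satisfying C1 and C3 is used.

## V. Summary

On a square prime grid, the sparsest ghosts of a random integer-carrier radar with reuse lie on range-Doppler lines, and counting residues gives the spark exactly. The same holds without reuse at full band. On a thinned spectrum, the limit with reuse is half the number of distinct carriers transmitted.

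The results concern noiseless, on-grid identifiability. They are asymptotic in $L$, with constants that we have not optimized. For a thinned spectrum without reuse, we have shown that the spark is larger by a constant factor but have not determined it. We conjecture that it again equals $1+\min_sV_s$ when $P=O(L)$.
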